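# Sharp Limits on Uniform Estimation and Confidence Bands for FROC-type Curves with a Hooked Endpoint

Claude

*Autonomous unpublished manuscript*

**Summary.** Sun, Liu and Zhou (2025) fit a smooth alternative free-response receiver operating characteristic (AFROC) curve by maximum likelihood, in a model with Poisson false positive counts and independent parametric scores. They obtain root-$n$ intervals at each fixed interior point. We determine how far this can be extended to the whole curve. Under regularity conditions that hold for normal and beta scores, the answer depends on an index $\kappa$ of the curve at its last attainable operating point. For normal scores, $\kappa$ is the false positive score variance divided by the lesion score variance. When $\kappa<1$, the local minimax rate for the expected maximum error is only $n^{-\kappa/2+o(1)}$, even if the mean number of false positives is the only unknown parameter. For this case we find the exact minimax constant and the smallest asymptotic maximum width of a simultaneous confidence band, and we attain both. The maximum likelihood curve does not attain the minimax constant, and its asymptotic efficiency tends to zero as $\kappa\to0$. An explicit correction near the endpoint removes this loss and leaves the original pointwise and area estimates unchanged to first order.

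## 1. Introduction

In a free-response study, a reader or a software device marks suspicious locations on each image and scores them. Accuracy is displayed by the FROC curve (Bunch et al., 1977) or the AFROC curve (Chakraborty and Winter, 1990). Both differ from a receiver operating characteristic (ROC) curve in one basic respect. Only marked locations have scores, so the attainable operating points stop at an endpoint inside the plot, and this endpoint must be estimated.

Three kinds of statement are made from such a curve. The first concerns a summary such as the area, and the second concerns one operating point fixed in advance. The third concerns the whole curve, and it is needed whenever an operating point is chosen after seeing the plot.

Existing methods mainly address the first two kinds. Samuelson and Petrick (2006) and Bandos et al. (2009) use resampling for summary indices. Edwards et al. (2002) fit smooth curves under the initial-detection-and-candidate-analysis (IDCA) model. The closest work is that of Sun, Liu and Zhou (2025), hereafter SLZ. They prove asymptotic normality of the maximum likelihood estimator (MLE) in a continuous IDCA model and derive intervals for the area and for each point of the curve. For the binormal ROC curve, simultaneous bands are available (Ma and Hall, 1993), and unequal variances are known to produce a hook (Metz and Pan, 1999). That hook does not slow down parametric estimation, because it sits at the known corner $(1,1)$. We know of no minimax result for a FROC-type curve, whose hook sits at an estimated point.

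In this article, we show that the estimated endpoint sets the limit of uniform inference. For normal and beta scores, the whole curve can be estimated at the root-$n$ rate exactly when its slope at the endpoint is finite. When the endpoint index $\kappa$ of Section 2 is below one, we obtain three further results.

First, the local minimax expected maximum error is asymptotic to $C_\kappa r_n$, where $r_n=n^{-\kappa/2+o(1)}$ is explicit and

$$
C_\kappa=\int_0^{1/2}\{\Phi^{-1}(u+\tfrac12)-\Phi^{-1}(u)\}^\kappa\,du. \tag{1}
$$

Second, the MLE has a strictly larger constant, and the ratio of the two tends to 2 as $\kappa\to0$. We construct an estimator that attains $C_\kappa$. Finally, we find the narrowest simultaneous band, and we show that the pointwise interval of SLZ undercovers near the endpoint.

The arguments draw on ideas from other areas. Nondifferentiable scalar functionals are studied by Hirano and Porter (2012), Song (2014) and Takatsu and Kuchibhotla (2024). Our target is a whole curve whose singularity has an unknown position. Describing a function by its uniform distances to a family of curves is the idea behind injective hulls (Isbell, 1964). The pairing of quantiles in (1) is the optimal transport plan for repulsive costs on the line (Colombo, De Pascale and Di Marino, 2015). We prove directly the facts of this kind that we need.

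Section 2 sets out the model and Section 3 states the results. Section 4 evaluates them in examples, and Section 5 is a discussion. All proofs are in the Supporting Information at the end.

## 2. Notations and Model Assumptions

### 2.1 Notations

There are $n$ negative subjects ($K_2$ in SLZ) and $T$ lesions, with $T/n\to c\in(0,\infty)$. A lesion is marked with probability $p$, and its score then has distribution function $G_{\theta_1}$. Negative subject $j$ has $m_j$ false positive marks, where $Em_j=\lambda$, and their scores have distribution function $F_{\theta_2}$. Write $\vartheta=(\theta_1,\theta_2)$ and $\gamma=(\lambda,p,\vartheta)$, and define

$$
\omega_\vartheta(u)=G_{\theta_1}\{F_{\theta_2}^{-1}(u)\}\quad(0\le u\le1),\qquad \omega_\vartheta(u)=0\quad(u<0).
$$

We index the false positive fraction $q$ by $x=-\log(1-q)$. By Theorem 3 of SLZ, the AFROC curve, including its straight extension to $(1,1)$, is

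$$
R_\gamma(x)=p\{1-\omega_\vartheta(1-x/\lambda)\}+(1-p)\{1-e^{-(x-\lambda)_+}\},\qquad x\ge0. \tag{2}
$$

The attainable operating points are those with $x\le\lambda$. On this range, (2) is also the FROC curve with false positives counted on negative subjects.

Put $\|f\|=\sup_{x\ge0}|f(x)|$ and $\|f\|_\lambda=\sup_{0\le x\le\lambda}|f(x)|$. Our lower bounds use the smaller loss $\|\cdot\|_\lambda$, so they do not depend on the straight extension. Our upper bounds hold for both losses.

Throughout, $Z$ is standard normal with distribution function $\Phi$ and density $\phi$, and $z=\Phi^{-1}(1-\alpha/2)$. We also write

$$
\epsilon_n=(n\lambda)^{-1/2},\qquad r_n=r_n(\gamma)=p\,\omega_\vartheta(\epsilon_n),
$$

$$
\lambda_h=\lambda(1+h\epsilon_n),\qquad \gamma_h=(\lambda_h,p,\vartheta).
$$

### 2.2 Model Assumptions

We keep the sampling model of SLZ.

**A:** The counts $m_j$ are Poisson. The counts and detection indicators are mutually independent. Given these, the scores are independent with the distributions above. False positives on positive subjects are independent of all these variables and have separate parameters.

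Fix a compact convex set $\Theta$ of score parameters and a compact set $\mathcal K\subset(0,\infty)\times(0,1)\times\operatorname{int}\Theta$. Let $\Lambda\subset(0,\infty)$ be a compact interval whose interior contains every value of $\lambda$ in $\mathcal K$. Let $\hat\lambda$ be $\sum_jm_j/n$ clipped to $\Lambda$, and let $\hat p$ be the fraction of lesions marked. Let $\hat\vartheta$ be the MLE if it exists and lies in $\Theta$, and a fixed point of $\Theta$ otherwise. The fitted curve of SLZ is $\hat R=R_{\hat\gamma}$.

**B1:** Each $\omega_\vartheta$ is a continuous increasing bijection of $[0,1]$, and $\omega_\vartheta(u)$ is continuously differentiable in $(u,\vartheta)$ on $(0,1)\times\Theta$. Uniformly on $\Theta$,

$$
u\,\omega_\vartheta'(u)/\omega_\vartheta(u)\longrightarrow\kappa(\vartheta)\in(0,\infty)\qquad(u\downarrow0).
$$

**B2:** The gradient $\nabla_\vartheta\omega_\vartheta(u)$ is bounded on $(0,1)\times\Theta$, and $(1-u)\omega_\vartheta'(u)$ is bounded on $[1/2,1)\times\Theta$.

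**B3:** The Fisher information matrices of the score distributions are continuous and nonsingular on $\Theta$, and $\sup_{\mathcal K}E|\hat\vartheta-\vartheta|^2=O(n^{-1})$.

We call $\kappa$ the endpoint index. Appendix A verifies B1–B3 for both score families used by SLZ.

For normal scores, put $a=(\mu_1-\mu_2)/\sigma_1$ and $b=\sigma_2/\sigma_1$. Then

$$
\omega_\vartheta(u)=\Phi\{b\Phi^{-1}(u)-a\},\qquad\kappa=\sigma_2^2/\sigma_1^2,
$$

$$
r_n=n^{-\kappa/2}\exp\{-ab\sqrt{\log n}+O(\log\log n)\}.
$$

Thus $\kappa<1$ whenever lesion scores are more variable than false positive scores.

For beta scores with parameters $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$, we have $\kappa=\alpha_1/\alpha_2$ and $r_n\asymp n^{-\kappa/2}$.

## 3. Main Results

Assumptions A and B1–B3 are in force throughout. The symbol $\check R$ denotes an arbitrary, possibly randomized, estimator of the curve.

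### 3.1 The Condition for Root-$n$ Estimation of the Curve

**Theorem 1.** *Let $\gamma\in\mathcal K$.*

*(a) If $\omega_\vartheta'$ is bounded near zero, then $E_\gamma\|\hat R-R_\gamma\|=O(n^{-1/2})$.*

*(b) If $\omega_\vartheta(u)/u\to\infty$ as $u\downarrow0$, then every sequence of estimators satisfies*

$$
\sqrt n\max_{h\in\{0,1\}}E_{\gamma_h}\|\check R-R_{\gamma_h}\|_{\lambda_h}\to\infty .
$$

For normal scores, (a) applies if $\sigma_1<\sigma_2$, or if $\sigma_1=\sigma_2$ and $\mu_1\ge\mu_2$. For beta scores, (a) applies if $\alpha_1\ge\alpha_2$. In all remaining cases of these two families, (b) applies. The proof is in Appendix C.

**In the rest of Section 3 we assume that $\kappa(\vartheta)<1$ on $\Theta$.**

### 3.2 The Exact Lower Bound

**Theorem 2.** *For every $\gamma\in\mathcal K$, with $\kappa=\kappa(\vartheta)$,*

$$
\lim_{H\to\infty}\liminf_{n\to\infty}\ \inf_{\check R}\ \sup_{|h|\le H}\ \frac{E_{\gamma_h}\|\check R-R_{\gamma_h}\|_{\lambda_h}}{r_n(\gamma)}\ \ge\ C_\kappa .
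$$

The proof is in Appendix C. Only $\lambda$ varies in this theorem. The bound therefore holds for an analyst who knows $p$ and both score distributions, and no increase in the number of lesions can remove it.

### 3.3 An Estimator That Attains the Bound

For $t>0$, define $\tau(t)>0$ by $\Phi(t)+\Phi\{\tau(t)\}=3/2$. The map $\tau$ is a decreasing involution of $(0,\infty)$ with fixed point $t_0=\Phi^{-1}(3/4)$. Define

$$
\rho_\kappa(h)=\tfrac12(2t_0)^\kappa+\kappa\int_{t_0}^{|h|}\{t+\tau(t)\}^{\kappa-1}\,dt,\qquad e_\kappa(y)=y_+^\kappa-\rho_\kappa(y_+).
$$

Put $\hat\kappa=\kappa(\hat\vartheta)$, $\hat r_n=r_n(\hat\gamma)$ and $\hat y(x)=(\hat\lambda-x)(n/\hat\lambda)^{1/2}$. The corrected curve is

$$
\tilde R(x)=\hat R(x)+\hat r_n\,e_{\hat\kappa}\{\hat y(x)\}\left\{1-\frac{|\hat y(x)|}{\log n}\right\}_+ . \tag{3}
$$

In local coordinates, (3) replaces the profile $y_+^\kappa$ by $\rho_\kappa(y_+)$. Every curve in the model has a vertical tangent at its endpoint, whereas the optimal profile has a horizontal one.

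**Theorem 3.** *Let $\gamma_n\to\gamma$ in $\mathcal K$, let the data be generated under $\gamma_n$, and write $R=R_{\gamma_n}$, $r_n=r_n(\gamma_n)$ and $\kappa=\kappa(\vartheta)$.*

*(a) For either loss,*

$$
\|\hat R-R\|/r_n\xrightarrow{d}|Z|^\kappa,\qquad \|\tilde R-R\|/r_n\xrightarrow{d}\rho_\kappa(Z).
$$

*The expectations converge to $E|Z|^\kappa$ and $E\rho_\kappa(Z)=C_\kappa$, respectively.*

*(b) The ratio of these constants satisfies $E|Z|^\kappa/C_\kappa>1$ and*

$$
2^{1-\kappa}\pi^{(\kappa-1)/2}\,\Gamma\!\left(\frac{\kappa+1}2\right)\le\frac{E|Z|^\kappa}{C_\kappa}\le2^{1-\kappa}. \tag{4}
$$

*(c) The curves $\tilde R$ and $\hat R$ agree outside the window $|x-\hat\lambda|\le(\hat\lambda/n)^{1/2}\log n$. The areas under the two AFROC curves differ by $o_P(n^{-1/2})$.*

The proof is in Appendix D. Theorems 2 and 3 together show that, whenever $\mathcal K$ has nonempty interior,

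$$
\inf_{\check R}\sup_{\gamma\in\mathcal K}\frac{E_\gamma\|\check R-R_\gamma\|}{C_{\kappa(\vartheta)}\,r_n(\gamma)}\longrightarrow1 .
$$

The sequence $r_n$ is regularly varying with index $-\kappa/2$. Hence the MLE needs asymptotically $(E|Z|^\kappa/C_\kappa)^{2/\kappa}$ times as many subjects to match the risk of $\tilde R$. By (4), this factor tends to infinity as $\kappa\to0$.

The parametric fit does not even improve on the rate of the empirical curve.

**Proposition 1.** *Suppose the scores are normal with $\sigma_1>\sigma_2$. Let $R^{\mathrm{emp}}$ be the empirical AFROC curve with its straight extension. Then*

$$
\|R^{\mathrm{emp}}-R_\gamma\|/r_n\xrightarrow{d}\{(e^\lambda-1)/\lambda\}^{\kappa/2}|Z|^\kappa .
$$

The proof is in Appendix E.

### 3.4 The Narrowest Simultaneous Confidence Band

A band $[L,U]$ may be reported on a range that depends on the data. It covers at $\gamma$ if it contains the graph of $R_\gamma$ over $[0,\lambda]$. Let $W_n$ be the supremum of $U-L$ over the reported range.

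**Theorem 4.** *(a) Let $\gamma\in\mathcal K$. Suppose that for every $H$,*

$$
\liminf_{n}\inf_{|h|\le H}P_{\gamma_h}(\text{the band covers})\ge1-\alpha,
$$

*and that $P_\gamma(W_n\le wr_n)\to1$. Then $w\ge(2z)^\kappa$. If the band is symmetric about $\hat R$, then $w\ge2z^\kappa$.*

*(b) Let $\hat\lambda_\pm=\hat\lambda\pm z(\hat\lambda/n)^{1/2}$, and set*

$$
L=R_{(\hat\lambda_+,\hat p,\hat\vartheta)}-\frac{\log n}{\sqrt n},\qquad U=R_{(\hat\lambda_-,\hat p,\hat\vartheta)}+\frac{\log n}{\sqrt n}.
$$

*Uniformly on $\mathcal K$, this band contains the entire curve with asymptotic probability at least $1-\alpha$, and $W_n/r_n\to(2z)^\kappa$ in probability.*

The proof is in Appendices C and D. A band symmetric about the MLE is therefore too wide by a factor of at least $2^{1-\kappa}$.

### 3.5 The Pointwise Interval near the Endpoint

The SLZ interval at $x$ is $\hat R(x)\pm z\,\widehat{\mathrm{se}}(x)$, and it is reported when $x<\hat\lambda$. We take the delta-method standard error from their Theorem 1, normalized by the number of negative subjects. Their displayed intervals divide by the total number of subjects, which would make them shorter still.

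**Proposition 2.** *Fix $x$, $p$ and $\vartheta$ with $(x,p,\vartheta)\in\operatorname{int}\mathcal K$. Let $\lambda=x+h(x/n)^{1/2}$ with $h>0$, so that $x$ is an attainable operating point. Given that the interval is reported, its coverage converges to*

$$
P\left(|Y^\kappa-h^\kappa|\le z\kappa Y^{\kappa-1}\ \middle|\ Y>0\right),\qquad Y\sim N(h,1).
$$

*As $h\downarrow0$, this limit tends to $2\Phi(z\kappa)-1<1-\alpha$.*

The proof is in Appendix E. The proposition does not contradict SLZ, whose result concerns a fixed parameter and a fixed interior point. It shows that their result is not uniform.

## 4. Numerical Illustration and Application

Table 1 evaluates the limiting formulas. No simulation is involved.

**Table 1.** Asymptotic cost of using the maximum likelihood curve. The first two rows use the lower bound in (4).

| | $\kappa=3/4$ | $\kappa=1/2$ | $\kappa=1/4$ |
|---|---|---|---|
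| Risk of the MLE over the minimax risk, at least | 1.12 | 1.30 | 1.57 |
| Equivalent factor in sample size, at least | 1.36 | 2.87 | 37 |
| Width of a symmetric band over the optimal width, at least | 1.18 | 1.41 | 1.68 |
| Conditional coverage of the 95% interval as $h\downarrow0$ | 0.86 | 0.67 | 0.38 |

The simulations of SLZ use equal variances with $\mu_1>\mu_2$. Their lung lesion application has fitted index $\hat\kappa=2.575/1.234\approx2.09$. Both lie in the root-$n$ regime of Theorem 1(a).

A single change to their simulation design leaves that regime. Take $\lambda=0.5$, $p=0.8$, $\mu_1=2$, $\mu_2=1$, $\sigma_2=1$ and $T=2n$, and raise $\sigma_1$ from 1 to 2. Then $\kappa=1/4$. At $n=200$ we have $r_n\approx0.10$, while the standard error of $\hat p$ is $0.02$. At $n=20{,}000$ these values are $0.039$ and $0.002$.

In this design the limiting error of the empirical curve exceeds that of the MLE by a factor of only $1.03$. The limiting risk of the MLE exceeds that of (3) by a factor of at least $1.57$.

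## 5. Discussion

For normal and beta scores, the pointwise theory of SLZ extends to root-$n$ estimation of the whole curve precisely when the endpoint slope is finite. When $\kappa<1$, the Poisson uncertainty in the position of the endpoint dominates all other error. Theorems 2–4 give its exact cost and procedures that pay no more.

The results have three limitations. First, they are asymptotic, and for normal scores the constants are approached slowly. In the example of Section 4, $u\omega_\vartheta'(u)/\omega_\vartheta(u)$ is about $0.47$ at $u=0.1$, against its limit $0.25$. Table 1 should not be read as a finite-sample prediction. Second, the slow rate requires a hook, so it does not occur in models constrained to give concave curves. Third, we retain the independence assumptions of SLZ, and we derive exact constants only for $\kappa<1$.

## Supporting Information

Below, $C$ denotes constants that depend only on the model, $\Theta$, $\Lambda$ and $\mathcal K$. We often drop the subscripts of $\omega_\vartheta$, $\rho_\kappa$ and $e_\kappa$.

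### Appendix A. Verification of the Assumptions

**Normal scores.** Put $s=\Phi^{-1}(u)$ and $M=\phi/\Phi$. Then

$$
\omega'(u)=\frac{b\,\phi(bs-a)}{\phi(s)},\qquad \frac{u\omega'(u)}{\omega(u)}=\frac{b\,M(bs-a)}{M(s)} .
$$

Since $M(s)\sim|s|$ as $s\to-\infty$, B1 holds with $\kappa=b^2$. The derivatives of $\omega$ in $a$ and $b$ are $-\phi(bs-a)$ and $s\phi(bs-a)$, which are bounded. The ratio $\{1-\Phi(s)\}/\phi(s)$ is bounded for $s\ge0$. This proves B2.

As $u\downarrow0$, $\omega'(u)$ stays bounded if $b>1$, or if $b=1$ and $a\ge0$. Otherwise it tends to infinity.

**Beta scores.** Put $y=F^{-1}(u)$, and let $f$ and $g$ be the two densities. Then $\omega'(u)=g(y)/f(y)\asymp y^{\alpha_1-\alpha_2}$ near zero, and

$$
\frac{u\omega'(u)}{\omega(u)}=\frac{yg(y)/G(y)}{yf(y)/F(y)}\to\frac{\alpha_1}{\alpha_2}
$$

uniformly on $\Theta$. For $u\ge1/2$ we have $(1-u)\omega'(u)=g(1-F)/f\le C(1-y)^{\beta_1}$.

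The gradient $\nabla_{\theta_1}\omega=\nabla_{\theta_1}G(y)$ is bounded by the mean absolute likelihood score. Integrating the likelihood score of $F$ from the nearer end of $[0,1]$ gives

$$
|\nabla_{\theta_2}F(y)|\le Cf(y)\,y(1-y)\,[1+|\log\{y(1-y)\}|].
$$

Hence $\nabla_{\theta_2}\omega=-g\,\nabla_{\theta_2}F/f$ is bounded.

**Assumption B3.** Both families are regular exponential families. The MLE is therefore a smooth function of the sample means of the counts and sufficient statistics, on a fixed neighborhood of their expectations. By Chebyshev's inequality, the means leave that neighborhood with probability $O(n^{-1})$. Compactness of $\Theta$ then gives B3.

### Appendix B. Two Lemmas

By B2 and convexity of $\Theta$, for every $\lambda>0$,

$$
\|R_{(\lambda,p,\vartheta)}-R_{(\lambda,p',\vartheta')}\|\le C(|p-p'|+|\vartheta-\vartheta'|). \tag{5}
$$

The second term of (2) is Lipschitz in $\lambda$, uniformly in $x$. For the first term, with $u=1-x/\lambda\in(0,1)$,

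$$
\partial_\lambda\,\omega(1-x/\lambda)=(1-u)\omega'(u)/\lambda. \tag{6}
$$

Integrating B1 gives $\omega(u)=u^{\kappa+o(1)}$. It also gives

$$
\omega(tu)/\omega(u)\to t^\kappa\qquad(u\downarrow0), \tag{7}
$$

uniformly on $\Theta$ and for $t$ in bounded subsets of $[0,\infty)$.

**Lemma 1.** *Suppose $\kappa<1$ on $\Theta$, and put $v=v(x)=(\lambda-x)/(\lambda\epsilon_n)$. The following hold uniformly in $\gamma\in\mathcal K$.*

*(a) We have $n^{-1/2}\log n=o(r_n)$. For large $n$ and all $h$ with $\lambda_h\in\Lambda$, we have $\|R_\gamma-R_{\gamma_h}\|\le Cr_n(1+|h|)$.*

*(b) For every $H$,*

$$
\sup_{|h|\le H}\ \sup_{x\ge0}\left|\frac{R_\gamma(x)-R_{\gamma_h}(x)}{r_n}-\{(v+h)_+^\kappa-v_+^\kappa\}\right|\to0 .
$$

*Proof.* Choose $\eta>0$ and $u_0>0$ such that $u\omega'(u)/\omega(u)\le1-\eta$ on $(0,u_0]\times\Theta$. Then $\omega(u)/u^{1-\eta}$ is nonincreasing on $(0,u_0]$. Hence $r_n\ge C^{-1}n^{-(1-\eta)/2}$, which is the first claim. Together with B1 and B2, the same monotonicity gives

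$$
(1-u)\omega'(u)\le(u/\epsilon_n)^{-\eta}\,\omega(\epsilon_n)/\epsilon_n+C,\qquad\epsilon_n\le u<1. \tag{8}
$$

Fix $x$, and move the Poisson mean from $\lambda$ to $\lambda_h$. The argument $u$ of $\omega$ moves monotonically. While $u\le\epsilon_n$, the value of $\omega$ changes by at most $\omega(\epsilon_n)$. While $u>\epsilon_n$, (6) and (8) bound the change by $C|h|\omega(\epsilon_n)$. The second term of (2) changes by at most $C|h|\epsilon_n$. This proves (a).

For (b), the second term of (2) contributes $o(r_n)$. For the first term, note that

$$
1-x/\lambda_h=(v+h)\epsilon_n/(1+h\epsilon_n).
$$

Fix $M>H+2$. For $|v|\le M$, the claim follows from (7). For $v<-M$, both values of $\omega$ and both powers vanish. For $v>M$, (6) and (8) bound the normalized difference of the curves by $CH(M-H)^{-\eta}+o(1)$, and the difference of the powers is at most $H(M-H)^{\kappa-1}$. Let $n\to\infty$ and then $M\to\infty$. ∎

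**Lemma 2.** *Let $0<\kappa<1$. The function $\rho_\kappa(h)$ is jointly continuous in $(\kappa,h)$ and increasing in $|h|$. Moreover:*

*(a) $\rho(h)+\rho(y)\ge(|h|+|y|)^\kappa$, with equality if $h\ne0$ and $|y|=\tau(|h|)$.*

*(b) $|e(y)|\le\rho(0)$ for all $y$.*

*(c) $\sup_y|\rho(y_+)-(y-h)_+^\kappa|=\rho(h)$. The supremum is attained at $y=h$ if $h\ge0$, and at $y=\tau(-h)$ if $h<0$.*

*(d) $E\rho(Z)=C_\kappa<E|Z|^\kappa$, and (4) holds.*

*Proof.* Since $t+\tau(t)\ge t_0$, the integrand defining $\rho$ is positive and bounded. This gives continuity and monotonicity.

(a) For $h>0$, the functions $\rho(h)+\rho\{\tau(h)\}$ and $\{h+\tau(h)\}^\kappa$ agree at $t_0$. Because $\tau$ is an involution, both have derivative $\kappa\{h+\tau(h)\}^{\kappa-1}\{1+\tau'(h)\}$. They are therefore equal.

Now fix $y>0$. The derivative of $\rho(h)+\rho(y)-(h+y)^\kappa$ in $h>0$ is

$$
\kappa\left[\{h+\tau(h)\}^{\kappa-1}-(h+y)^{\kappa-1}\right].
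$$

It is negative for $h<\tau(y)$ and positive for $h>\tau(y)$. The minimum is thus at $h=\tau(y)$, where the value is zero. Continuity and evenness of $\rho$ complete (a).

(b) We have $\rho'(t)\le\kappa t^{\kappa-1}$, so

$$
\rho(y)-\rho(h)\le y^\kappa-h^\kappa\le(y-h)^\kappa\qquad(0\le h\le y). \tag{9}
$$

Take $h=0$ in (9) and in (a).

(c) By (a), $(y-h)_+^\kappa\le\rho(y_+)+\rho(h)$. In the other direction, $\rho(y_+)\le\rho(h)$ if $y_+\le|h|$. If instead $y>|h|$, then (9) gives $\rho(y)\le\rho(h)+(y-h)^\kappa$. Equality at the stated points follows by substitution and (a).

(d) Put $V=|Z|$ and $V'=\tau(V)$. The variable $2\Phi(V)-1$ is uniform on $(0,1)$, and $\tau$ replaces it by one minus itself. Hence $V'$ has the same law as $V$. By (a),

$$
E\rho(Z)=\tfrac12E(V+V')^\kappa=C_\kappa ,
$$

where the last step substitutes $u=\Phi(V)-1/2$. The inequalities

$$
2^{\kappa-1}(V^\kappa+V'^\kappa)\le(V+V')^\kappa<V^\kappa+V'^\kappa
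$$

give $2^{\kappa-1}E|Z|^\kappa\le C_\kappa<E|Z|^\kappa$. Jensen's inequality gives $C_\kappa\le2^{\kappa-1}(2/\pi)^{\kappa/2}$. Substituting $E|Z|^\kappa=2^{\kappa/2}\pi^{-1/2}\Gamma\{(\kappa+1)/2\}$ yields (4). ∎

### Appendix C. Proofs of Theorems 1, 2 and 4(a)

Let $N=\sum_jm_j$ and $X_n=\epsilon_nN-\epsilon_n^{-1}$. The likelihood ratio of $\gamma_h$ to $\gamma$ for the whole data set is

$$
(1+h\epsilon_n)^Ne^{-h/\epsilon_n}=\exp\{hX_n-h^2/2+o(1)\}, \tag{10}
$$

uniformly for bounded $h$ and $X_n$. Its second moment under $\gamma$ is $e^{h^2}$. Under $\gamma_h$, $X_n$ converges in distribution to $N(h,1)$.

**Proof of Theorem 1.** In case (a), (6) and B2 show that the curve at the true $(p,\vartheta)$ is Lipschitz in $\lambda\in\Lambda$, uniformly in $x$. Combine this with (5) and B3.

In case (b), the curves at $h=0$ and $h=1$ differ at $x=\lambda$ by $p\,\omega\{\epsilon_n/(1+\epsilon_n)\}$, which is of larger order than $n^{-1/2}$. The two losses sum to at least this amount. The bounded second moment of (10) keeps $\int\min(dP_{\gamma},dP_{\gamma_1})$ away from zero. Integrating the sum of the losses against this minimum proves the claim. ∎

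For the next two proofs, give $h$ the uniform prior on $[-H,H]$. Let $\pi_{H,X}$ denote the $N(X,1)$ law conditioned on $[-H,H]$. By (10), the posterior density differs from that of $\pi_{H,X_n}$ by $o(1)$, uniformly for bounded $X_n$. Under the prior mixture, $X_n$ converges in distribution to $X=HU+Z$, where $U$ is uniform on $(-1,1)$ and independent of $Z$. Note that $H-|X|\to\infty$ almost surely as $H\to\infty$.

For $-H\le h<h'\le H$, the point $x=\lambda_h$ is attainable under both $\gamma_h$ and $\gamma_{h'}$. At this point, Lemma 1(b) gives

$$
R_{\gamma_h}(\lambda_h)-R_{\gamma_{h'}}(\lambda_h)=r_n\{(h'-h)^\kappa+o(1)\}, \tag{11}
$$

uniformly in $h$ and $h'$.

**Proof of Theorem 2.** Condition on the data and on any randomization, and put $\ell(h)=\|\check R-R_{\gamma_h}\|_{\lambda_h}/r_n$. By (11),

$$
\ell(h)+\ell(h')\ge|h-h'|^\kappa-o(1).
$$

If the posterior $\pi$ has quantile function $Q$, then

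$$
\int\ell\,d\pi=\int_0^{1/2}\left[\ell\{Q(u)\}+\ell\{Q(u+\tfrac12)\}\right]du\ge J(\pi)-o(1),
$$

where

$$
J(\pi)=\int_0^{1/2}\{Q(u+\tfrac12)-Q(u)\}^\kappa\,du .
$$

On laws supported in $[-H,H]$, the functional $J$ is bounded and weakly continuous. The lower limit of the Bayes risk is therefore at least $EJ(\pi_{H,X})$, uniformly over estimators.

The functional $J$ is also translation invariant. As $H\to\infty$, the quantiles of $\pi_{H,X}$, centered at $X$, converge almost surely to the standard normal quantiles. Fatou's lemma gives $\liminf_HEJ(\pi_{H,X})\ge C_\kappa$. The maximum risk is at least the Bayes risk, which completes the proof. ∎

**Proof of Theorem 4(a).** By the second moment bound for (10), the event $W_n\le wr_n$ also has probability tending to one under the prior mixture. On this event, (11) shows that the set of $h\in[-H,H]$ at which the band covers has diameter at most $w^{1/\kappa}+o(1)$. Bounding its posterior probability by that of the most probable interval of this length gives

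$$
1-\alpha\le E\min\left\{1,\ \frac{2\Phi(w^{1/\kappa}/2)-1}{\Phi(H-X)-\Phi(-H-X)}\right\}.
$$

Letting $H\to\infty$ yields $w^{1/\kappa}\ge2z$.

If the band is symmetric about $\hat R$, then coverage implies $\|\hat R-R_\gamma\|_\lambda\le W_n/2$. Theorem 3(a), proved below without using Theorem 4, gives $P(|Z|^\kappa\le w/2)\ge1-\alpha$. Thus $w\ge2z^\kappa$. ∎

### Appendix D. Proofs of Theorems 3 and 4(b)

**Proof of Theorem 3.** We suppress the index $n$ on the true parameter. Put $Z_n=(\hat\lambda-\lambda)/(\lambda\epsilon_n)$ and $y=v+Z_n$. Then $Z_n\xrightarrow{d}Z$ and $EZ_n^2\le1$. Also $\hat y=y(\lambda/\hat\lambda)^{1/2}$.

By (5), B3 and Lemma 1, uniformly in $x$,

$$
\{R(x)-\hat R(x)\}/r_n=y_+^\kappa-(y-Z_n)_+^\kappa+o_P(1). \tag{12}
$$

The largest absolute value of the leading term is $|Z_n|^\kappa$. It is attained at $y=(Z_n)_+$, where $v\ge0$. This gives the limit law for $\hat R$ under both losses.

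Next, B2 gives

$$
\left|\hat r_n-p\,\omega_\vartheta\{(n\hat\lambda)^{-1/2}\}\right|\le C(|\hat p-p|+|\hat\vartheta-\vartheta|).
$$

By (7), B3 and Lemma 1(a), the ratio $\hat r_n/r_n$ converges to one in probability and is bounded in $L^2$. The function $\kappa(\cdot)$ is continuous, being a uniform limit of continuous functions, so $\hat\kappa\to\kappa$ in probability.

Fix $M$. For $|y|\le M$, equations (3) and (12) give, uniformly,

$$
\{R(x)-\tilde R(x)\}/r_n=\rho(y_+)-(y-Z_n)_+^\kappa+o_P(1). \tag{13}
$$

By Lemma 2(c), the absolute value of the leading term is at most $\rho(Z_n)$. When $M\ge\max\{|Z_n|,\tau(|Z_n|)\}$, this bound is attained at a point with $v\ge0$.

For $|y|>M>|Z_n|$, equation (12) and Lemma 2(b) bound the normalized error by

$$
\rho(0)+|Z_n|(M-|Z_n|)^{\kappa-1}+o_P(1).
$$

Recall that $\rho(0)\le\rho(Z_n)$. Both $|Z_n|$ and $\tau(|Z_n|)$ are tight, because $Z$ has no atom at zero. Letting $n\to\infty$ and then $M\to\infty$ shows that the normalized loss of $\tilde R$ equals $\rho(Z_n)+o_P(1)$ under both losses.

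By (5), Lemma 1(a), Lemma 2(b) and the bound on $\hat r_n/r_n$, the normalized losses of both estimators are bounded in $L^2$. Their expectations therefore converge. Lemma 2(d) completes (a) and proves (b).

The first claim in (c) is immediate from (3). The areas differ by at most

$$
\int_0^\infty|\tilde R-\hat R|\,e^{-x}dx\le C\hat r_nn^{-1/2}\log n=o_P(n^{-1/2}),
$$

since $r_n=n^{-\kappa/2+o(1)}$. ∎

**Proof of Theorem 4(b).** It suffices to argue along convergent parameter sequences in $\mathcal K$. The curve (2) is nonincreasing in $\lambda$. By (5), the band contains the whole curve whenever

$$
\hat\lambda_-\le\lambda\le\hat\lambda_+\quad\text{and}\quad C(|\hat p-p|+|\hat\vartheta-\vartheta|)\le n^{-1/2}\log n .
$$

The probability of this event tends to $1-\alpha$. By (5) and Lemma 1,

$$
W_n/r_n=\sup_y\{(y+z)_+^\kappa-(y-z)_+^\kappa\}+o_P(1)=(2z)^\kappa+o_P(1).\qquad∎
$$

### Appendix E. Proofs of Propositions 1 and 2

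**Proof of Proposition 1.** Write $q_*=1-e^{-\lambda}$ and $x(q)=-\log(1-q)$. Let $S(q)$ be the first term of (2) as a function of $q$. It equals $p$ for $q\ge q_*$.

For a negative subject with marks, let $U_j$ be the true false positive fraction at its highest score. For a subject without marks, draw $U_j$ uniformly from $(q_*,1)$. The $U_j$ are independent and uniform on $(0,1)$. Let $Q_n$ be their empirical quantile function.

The empirical lesion localization fraction has uniform error $O_P(n^{-1/2})$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Both coordinates of the empirical endpoint have errors of the same order. Hence, uniformly in $q$,

$$
R^{\mathrm{emp}}-R_\gamma=S\circ Q_n-S+O_P(n^{-1/2}).
$$

Values at the jumps of the empirical curve do not affect the supremum. Fix $q_0$ and $q_1$ with $0<2q_0<q_*<q_1<1$. For $q>q_1$, we have $S\circ Q_n=S$ with probability tending to one.

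For $q\in[q_0,q_1]$, define $h_n(q)$ by

$$
x\{Q_n(q)\}=x(q)/\{1+h_n(q)\epsilon_n\}.
$$

Then $S\{Q_n(q)\}$ is the first term of $R_{\gamma_h}\{x(q)\}$ at $h=h_n(q)$. The uniform quantile process converges to a Brownian bridge, so $h_n$ converges to a continuous centered Gaussian process. Its variance at $q_*$ is $(e^\lambda-1)/\lambda$. By Lemma 1(b), only bounded values of $v$ contribute to the supremum. For these values, $h_n(q)=h_n(q_*)+o_P(1)$. The supremum over $[q_0,q_1]$ is thus $r_n\{|h_n(q_*)|^\kappa+o_P(1)\}$.

For $q<q_0$, choose $\kappa'$ with $\kappa/2<\kappa'<\min(\kappa,1/2)$. The formula for $\omega'$ in Appendix A gives $S'(q)=O(q^{\kappa'-1})$ on $(0,2q_0]$. Put $t_n=n^{-1}\log^4n$. Bernstein's inequality and a union bound over the order statistics show that, with probability tending to one,

$$
|Q_n(q)-q|\le\tfrac14\{t_n\max(q,t_n)\}^{1/2}\quad\text{for all }q.
$$

For $q\le t_n$, both $S\{Q_n(q)\}$ and $S(q)$ are $O(t_n^{\kappa'})$. For $t_n<q<q_0$, their difference is $O(q^{\kappa'-1/2}t_n^{1/2})=O(t_n^{\kappa'})$. Since $t_n^{\kappa'}=o(r_n)$, this range is negligible. ∎

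**Proof of Proposition 2.** At the given $x$ we have $v\to h$, so $y=v+Z_n\xrightarrow{d}Y$. The interval is reported exactly when $y>0$. By (12), the normalized error is then $y^\kappa-h^\kappa+o_P(1)$.

Restrict $y$ to a compact subset of $(0,\infty)$, and put $\hat u=1-x/\hat\lambda=y\epsilon_n\{1+o_P(1)\}$. By (6), B1, B2 and (7), the contribution of $\hat\lambda$ to the standard error is

$$
\hat p\,(1-\hat u)\,\omega_{\hat\vartheta}'(\hat u)\,(n\hat\lambda)^{-1/2}=r_n\{\kappa y^{\kappa-1}+o_P(1)\}.
$$

The contributions of $\hat p$ and $\hat\vartheta$ are $O_P(n^{-1/2})=o_P(r_n)$, by B2 and B3. The boundary of the limiting coverage event has probability zero, so letting the compact set increase to $(0,\infty)$ gives the stated limit.

At $h=0$, the coverage event reduces to $0<Y\le z\kappa$. Dominated convergence gives the final claim. ∎
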